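# Surrogate Active Subspaces Collapse onto the Coordinate Axes under Product Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process estimates of active subspaces are commonly computed with tensor product kernels, which make the required integrals explicit. Wycoff (2024) applied such an estimate to discontinuous simulators and was surprised to find axis-aligned eigenvectors in a case study. We ask whether the estimator can produce this alignment by itself, and prove that it can. For product Matérn kernels, random designs and any simulator with an oblique jump, the trace-normalized estimate becomes diagonal. Choosing the lengthscales, nugget, mean and variance by maximum likelihood does not prevent this. When the lengthscales stay in a compact range, we locate the threshold: the estimate is consistent above mixed Sobolev smoothness one, and inconsistent below it. In seven dimensions, even a ridge function with five continuous derivatives can cause the collapse. Finally, we show that local averaging of the same surrogate recovers Wycoff's extended active subspace.

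## 1 Introduction

The appeal of the Active Subspace Method (Constantine, 2015) is that it finds important *combinations* of inputs. These are encoded in the off-diagonal entries of
$$\mathbf C(f)=\int\nabla f\,\nabla f^\top dx .$$
When gradients are unavailable, one computes this matrix for a surrogate. Wycoff (2024) asked what that procedure means if $f$ jumps. He proposed as its target a matrix $\mathbf B_{f,\mu}$, which integrates the outer product of the unit normal over the jump surface, weighted by the squared jump.

His theory concerns local averages over balls. His computations use the estimator of Wycoff, Binois and Wild (2021), whose Matérn kernels are products over the inputs. We show that these behave very differently, and make the following contributions:

1. Theorem 1 gives the smoothness threshold for consistency of this estimator, and its growth exponent below the threshold.
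2. Theorem 2 shows that on oblique jumps it becomes diagonal even under maximum likelihood, with lengthscales allowed to tend to zero.
3. Theorem 3 obtains a consistent estimate of $\mathbf B_{f,\mu}$ from the same fitted surrogate.

## 2 Motivation

### 2.1 An Unexpected Alignment

In all six of Wycoff's studies of the *Flee* simulator, the leading eigenvector has a loading of at least $0.98$ on one input. He notes that this is unusual for active subspaces. To interpret such a finding, we need to know what the estimator would have reported had the important direction been oblique.

### 2.2 Squares and Needles

The following heuristic suggests the answer. Sample a diagonal step at $N$ random points of the unit square. A smooth fit leaves residuals of order one at about $\sqrt N$ points near the jump, and the surrogate must correct these with bumps.

For a product kernel, the cost of a rectangular bump is determined, up to constants, by its area. A square of side $N^{-1/2}$ and a needle with sides $N^{-1}$ and $1$ are equally cheap, and equally good at missing the other points. The square contributes $O(1)$ to each entry of $\mathbf C$. The needle contributes about $N$ to one diagonal entry and $O(1)$ off the diagonal.

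If the surrogate uses needles, we should therefore see $N^{3/2}$ on the diagonal against $N^{1/2}$ elsewhere. Our main task is to prove that it must use them.

## 3 Background

### 3.1 Gaussian Process Active Subspaces

Let $\mathcal X=[0,1]^P$ with $P\ge2$. We observe $y_a=f(x_a)$ at independent uniform points $x_1,\dots,x_N$, where $f\in L^2(\mathcal X)$ is nonconstant.

Fix an integer $m\ge2$. Let $\kappa$ be the Matérn correlation with Fourier transform proportional to $(1+\xi^2)^{-m}$, so that $m=2,3$ give Matérn $\frac32$ and $\frac52$. For lengthscales $\theta$, nugget $g\ge0$ and constant mean $b$, put
$$k_\theta(x)=\prod_i\kappa(x_i/\theta_i),\qquad K=[k_\theta(x_a-x_{a'})],\qquad \alpha=(K+gI)^{-1}(y-b\mathbf 1).$$
The posterior mean is $\hat f=b+\sum_a\alpha_ak_\theta(\cdot-x_a)$. With $Q=(y-b\mathbf 1)^\top\alpha$, the maximum likelihood variance is $\hat\sigma^2=Q/N$. Maximizing over the other parameters amounts to minimizing
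$$\mathcal L(\theta,g,b)=Q\,\det(K+gI)^{1/N}.$$

Let $Z$ be the centered posterior process for unit prior variance. The estimator of Wycoff, Binois and Wild (2021), implemented in `activegp`, is
$$\hat{\mathbf C}=\mathbf C(\hat f)+\hat\sigma^2\,\mathbb E_Z\mathbf C(Z).$$
All our results also hold for $\mathbf C(\hat f)$ alone.

### 3.2 Kernel Approximation of Rough Functions

For radial kernels and quasi-uniform designs, Narcowich, Ward and Wendland (2006) prove Sobolev convergence for targets rougher than the kernel, given more than $P/2$ derivatives. Product Matérn kernels correspond instead to spaces of mixed smoothness (Dũng, Temlyakov and Ullrich, 2018). Teckentrup (2020) and Griebel and Harbrecht (2025) bound their errors on sparse grids. Our sampling inequality follows the approach to random points of Krieg and Ullrich (2021) and Moeller and Ullrich (2021). Our separate treatment of the two factors in $\mathcal L$ follows Karvonen (2023).

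### 3.3 Recovery and Failure of Gradient Estimates

Zhu et al. (2026) prove subspace recovery from the gradient outer product of kernel regression, for inner product kernels in high dimension.

The closest negative results we know are of two kinds. Yang (2025) proves Sobolev norm inconsistency of kernel interpolation, assuming noisy observations. Byrenheid et al. (2017) obtain worst-case lower bounds for lattice designs from aliasing between frequencies on the coordinate axes, a mechanism related to our needles. Our results concern a fixed noiseless function with fitted hyperparameters, and they determine the orientation of the gradient error as well as its size.

## 4 Collapse of Product Kernel Active Subspaces

Proofs are deferred to the Supplementary Material. We write $\|\cdot\|$ for the $L^2(\mathcal X)$ norm. We write $A\prec B$, or $B\succ A$, if $\Pr(A\le N^\epsilon B)\to1$ for every $\epsilon>0$. Fix an upper bound $\bar\theta\ge1$ on the lengthscales.

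**Definition 1.** A data-dependent fit $(\theta,g,b)\in(0,\bar\theta]^P\times[0,\infty)\times\mathbb R$ is *admissible* if $\mathcal L(\theta,g,b)\prec\mathcal L(\mathbf 1,0,0)$.

For $\theta$ in a compact subset of $(0,\infty)^P$, the matrices $K$ are uniformly comparable. Zero-mean interpolation with any such lengthscales is therefore admissible. So is maximum likelihood over any parameter set containing a fixed point $(\theta_0,0,0)$, and so is any local search that improves on that point.

**Definition 2.** Let $H^s_{\rm mix}=\bigotimes_{i=1}^PH^s[0,1]$. The *mixed smoothness* of $f$ is $\tau=\sup\{s\le m:f\in H^s_{\rm mix}\}$.

**Definition 3.** A *jump function* is $f=f_0+\sum_{j=1}^Jc_j\mathbb 1_{[h_j\le0]}$, where $f_0$ and the $h_j$ are $C^1$ near $\mathcal X$, and $\nabla h_j\ne0$ on $\{h_j=0\}$. It is *oblique in $R$ inputs* if these functions depend only on the first $R$ inputs and there is an interior point at which exactly one $h_j$ vanishes, with $c_j\neq0$ and $\partial_1h_j,\dots,\partial_Rh_j\ne0$.

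These are Wycoff's simulators, with a nondegeneracy condition. We also consider the ridge functions $\psi_q(x)=(u^\top x-u_0)_+^q$ for integers $q\ge0$, where $\psi_0$ is a step. Here $u$ is a unit vector whose nonzero entries are its first $R$, and the hyperplane meets the interior of $\mathcal X$.

**Lemma 1.** *Every jump function has $\tau\ge\frac1{2P}$. If it is oblique in $R$ inputs, then $\tau=\frac1{2R}$. The function $\psi_q$ has $\tau=\min(m,\frac{2q+1}{2R})$.*

The first theorem shows that $\tau$ decides whether the estimate works.

**Theorem 1.** *Consider an admissible fit with lengthscales bounded below by a positive constant.*

*(i) If $\tau>1$, then $\hat{\mathbf C}\to\mathbf C(f)$ in probability.*

*(ii) If $0<\tau<1$, then*
$$\hat{\mathbf C}_{ii}\prec N^{2-2\tau},\qquad |\hat{\mathbf C}_{ij}|\prec1+N^{1-2\tau}\quad(i\ne j).$$
*Moreover, along an infinite sequence of sample sizes,*
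$$\hat{\mathbf C}_{ii}\succ N^{2-2\tau}\quad\text{for every }i=1,\dots,P.$$
*For oblique jump functions and for $\psi_q$ with $q<R$, this lower bound holds along all sample sizes.*

Although $\mathbf C(f)$ involves only first derivatives, the threshold lies at square integrability of $\partial_1\cdots\partial_Pf$. Note also that the lower bound includes inputs on which $f$ does not depend.

Short lengthscales shorten the needles, so one might expect maximum likelihood to remove the problem. For jumps it does not.

**Theorem 2.** *Let $f$ be a jump function that is oblique in $R\ge2$ inputs, and put $\rho=\frac{R-1}{2mR^2}$. For every admissible fit,*
$$\operatorname{tr}\hat{\mathbf C}\succ N^{1/R+2\rho},\qquad \max_{i\ne j}\frac{|\hat{\mathbf C}_{ij}|}{\operatorname{tr}\hat{\mathbf C}}\prec N^{-\rho}.$$

An analyst declares an active subspace on seeing a gap in the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_P$. The theorem restricts what can then be declared.

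**Corollary 1.** *In the setting of Theorem 2, fix $\epsilon>0$. With probability tending to one, whenever $\hat\lambda_d-\hat\lambda_{d+1}\ge\epsilon\operatorname{tr}\hat{\mathbf C}$, the span of the leading $d$ eigenvectors is within angle $\epsilon$ of the span of $d$ coordinate axes. No scalar normalization of $\hat{\mathbf C}$ converges in probability to a nondiagonal matrix.*

The surrogate itself is accurate in $L^2$, which allows a repair. Recall Wycoff's local regression coefficient and its matrix,
$$\beta_rh(x)=\frac{P+2}{r^2}\,\mathbb E[z\,h(x+z)],\qquad \mathbf B^r_{h,\mu}=\int\beta_rh\,(\beta_rh)^\top d\mu,$$
where $z$ is uniform on the ball of radius $r$. His extension is $\mathbf B_{f,\mu}=\lim_{r\to0}A_Pr\mathbf B^r_{f,\mu}$, for a constant $A_P$.

**Theorem 3.** *Let $f$ be a jump function, and let $\mu$ have a bounded density with compact support in the interior of $\mathcal X$. Suppose $\mathbf B_{f,\mu}$ exists. If $r\to0$ and $r\ge N^{-1/P+\epsilon}$ for some $\epsilon>0$, then every admissible fit satisfies $A_Pr\mathbf B^r_{\hat f,\mu}\to\mathbf B_{f,\mu}$ in probability.*

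## 5 Ridge Function Case Study

Both discontinuous test functions in Wycoff (2024, Section 5) are ridge functions with a random direction $u$, and are almost surely oblique in all $P$ inputs. Their extended active subspace matrix is a multiple of $uu^\top$. Theorem 2 gives instead
$$\frac{u^\top\hat{\mathbf C}u}{\operatorname{tr}\hat{\mathbf C}}\le\max_iu_i^2+o_p(1).$$
For $u=\mathbf 1/\sqrt P$, the only direction in which the function varies receives the share $1/P$. A random direction receives the same share on average.

With lengthscales in a compact range, Theorem 1 shows that $\hat{\mathbf C}$ is consistent for $\psi_q$ **if and only if $q\ge R$**. At *Flee*'s dimension, $P=R=7$, the function $\psi_6$ has five continuous derivatives. Yet every diagonal entry of its estimate is $N^{1/7+o_p(1)}$, while every other entry is at most $N^{o_p(1)}$.

## 6 Discussion

**Summary:** Product Matérn surrogates fit rough functions with thin, axis-parallel corrections. These have little effect on predictions, but they dominate the gradient.

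**Conclusions:** Axis alignment of $\hat{\mathbf C}$ is not by itself evidence about a discontinuous simulator. This does not show that the *Flee* findings are artifacts. Wycoff checked them by projection and prediction, and our results are asymptotic, with a small exponent $\rho$ in seven dimensions.

**Future Work:** We determine the diagonal only up to factors $N^{o(1)}$. We therefore do not say which axis leads, or exclude ties that leave no eigenvalue gap. The endpoints $\tau=0,1$, Gaussian kernels, structured designs and nuggets held above a fixed positive floor are not covered.

# Supplementary Material

Constants $c,C>0$ do not depend on $N$ or the fit, and "w.h.p." means with probability tending to one. A bound $\prec$ over a class of functions holds for the whole class on one event. Put
$$V=\prod_i\theta_i,\qquad n=NV,\qquad \|h\|_X^2=\frac1N\sum_ah(x_a)^2,$$
and let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k_\theta$ on $\mathcal X$.

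## A Function Spaces

**Norms.** The form $\int_0^1(h^{(m)})^2$ on $H^m[0,1]$ has an $L^2$-orthonormal eigenbasis, with eigenvalues satisfying $1+\nu_l\asymp l^{2m}$ for $l\ge1$. Let $h_{\mathbf l}$ be the coefficients of $h$ in the tensor basis, and set
$$\Lambda_{\mathbf l}=\prod_i(1+\theta_il_i),\qquad \|h\|_{s,\theta}^2=\sum_{\mathbf l}\Lambda_{\mathbf l}^{2s}h_{\mathbf l}^2 .$$
By interpolation, $\|\cdot\|_{s,\mathbf 1}$ is an equivalent norm on $H^s_{\rm mix}$ for $0\le s\le m$. Uniformly in $\theta\in(0,\bar\theta]^P$,
$$V\|h\|_{\mathcal H}^2\asymp\sum_{\mathbf p\in\{0,m\}^P}\theta^{2\mathbf p}\|\partial^{\mathbf p}h\|^2\asymp\|h\|_{m,\theta}^2.\tag{1}$$
In one variable, this follows by rescaling to $[0,1/\theta]$, where Sobolev extension is uniformly bounded. Equivalences of Hilbert norms pass to tensor products.

Directly from the weights, for $\eta,M>0$ and $0\le s\le m$,
$$N^{-m}\|h\|_{m,\mathbf 1}\le Cn^{-m}\|h\|_{m,\theta},\qquad\sum_{\mathbf l}\Lambda_{\mathbf l}^{-1-\eta}\le C_\eta/V,\tag{2}$$
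$$\|h\|_{s,\theta}^2\le M^{2s}\big(\|h\|^2+M^{-2m}\|h\|_{m,\theta}^2\big).\tag{3}$$

Off-diagonal entries of $\mathbf C$ need only about half as much smoothness as diagonal ones. For $i\neq j$ and $0<\eta<1$,
$$\theta_i^2\mathbf C(h)_{ii}\le C\|h\|_{1,\theta}^2,\qquad\theta_i\theta_j|\mathbf C(h)_{ij}|\le C_\eta V^{-\eta}\|h\|_{(1+\eta)/2,\theta}^2.\tag{4}$$
The first bound follows from $\|\partial_ih\|^2\le C\sum l_i^2h_{\mathbf l}^2$.

For the second, the form $\int_0^1v'w$ is bounded on $H^{(1+\eta)/2}\times H^{(1-\eta)/2}$. To see this, extend $v$ by reflection and cutoff, extend $w$ by zero (which is bounded below smoothness $\frac12$), and apply Plancherel's identity. Tensorizing gives $|\mathbf C(h)_{ij}|\le C_\eta\sum(l_il_j)^{1+\eta}h_{\mathbf l}^2$. Since $\theta_i\theta_j\ge cV$, (4) follows.

**Truncation.** Let $f_N$ retain the coefficients of $f$ with $\prod_i(1+l_i)\le N$. The definition of $\tau$ and Markov's inequality give
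$$\|f-f_N\|^2+\|f-f_N\|_X^2\prec N^{-2\tau},\qquad\|f_N\|_{s,\mathbf 1}^2\prec1+N^{2s-2\tau}.\tag{5}$$

**Differences.** Take a nonempty set $I$ of inputs and steps $t_i\in(0,\frac1{4m}]$, $i\in I$. Let $\Delta_{\mathbf t}$ be the product of the corresponding forward differences of order $2m$, and let $\pi(\mathbf t)=\prod_{i\in I}t_i$. Norms of differences are taken over points whose stencil lies in $\mathcal X$.

The standard description of $H^s[0,1]$ by differences (DeVore and Lorentz, 1993) tensorizes as follows. For $0<s\le m$, we have $f\in H^s_{\rm mix}$ if and only if
$$\int\|\Delta_{\mathbf t}f\|^2\,\pi(\mathbf t)^{-1-2s}\,d\mathbf t<\infty\quad\text{for every }I.\tag{6}$$
In that case $\|\Delta_{\mathbf t}f\|\le C\pi(\mathbf t)^s$.

**Proof of Lemma 1.** Assign $q=0$ to jump functions. Their jump sets are regular hypersurfaces, so for small $z$,
$$\|f(\cdot+z)-f\|^2\le C|z|.\tag{7}$$
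The derivatives of order $q$ of $\psi_q$ also satisfy (7). These functions therefore lie in $H^s$ for all $s<q+\frac12$. The embedding $H^{Rs}([0,1]^R)\subset H^s_{\rm mix}([0,1]^R)$ gives the lower bounds on $\tau$, with $R=P$ for a general jump function.

For the upper bounds, let $h$ define the surface near an oblique point, with $h=u_0-u^\top x$ for $\psi_q$. After reflecting coordinates, $\partial_ih\ge c_1>0$ there for $i\le R$. Take any nonempty $I\subset\{1,\dots,R\}$, with all steps equal to a small $t$.

Nearby points with $-c_1t/2<h(x)<-c_1t/4$ form a set of volume at least $ct$. For these, $x$ is the only stencil point with $h\le0$. The continuous part of a jump function contributes $o(1)$ to the difference. Hence
$$\|\Delta_{\mathbf t}f\|^2\ge ct^{2q+1}.\tag{8}$$
Taking $I=\{1,\dots,R\}$ gives $\tau\le(2q+1)/(2R)$. ∎

## B Random Designs

**Lemma 2.** *Uniformly over $h\in H^m_{\rm mix}$, we have $\|h\|^2\prec\|h\|_X^2+N^{-2m}\|h\|_{m,\mathbf 1}^2$.*

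*Proof.* We use Theorem 1.1 of Moeller and Ullrich (2021). It states that for $N\ge3$ i.i.d. vectors $\xi_a$ in a separable Hilbert space, with $\|\xi_a\|^2\le S$ and $\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$,
$$\Pr\Big(\Big\|\frac1N\sum_a\xi_a\otimes\xi_a-\mathbb E\,\xi_1\otimes\xi_1\Big\|\ge\frac12\Big)\le2^{3/4}Ne^{-N/(84S)}.$$
Let $M=N^{1-\eta}$, and let $\xi_a$ represent evaluation at $x_a$ for the squared norm $\|h\|^2+M^{-2m}\|h\|_{m,\mathbf 1}^2$. The embedding $H^{(1+\eta)/2}_{\rm mix}\subset L^\infty$ and (3) allow $S=CN^{1-\eta^2}$. So w.h.p., for all $h$,
$$\|h\|^2\le2\|h\|_X^2+M^{-2m}\|h\|_{m,\mathbf 1}^2 .$$
Since $\eta>0$ is arbitrary, the lemma follows. ∎

**Lemma 3.** *For $\theta=\mathbf 1$, we have $N^{1-2m}\prec\lambda_{\min}(K)\le(\det K)^{1/N}\prec N^{1-2m}$.*

*Proof.* Fix an integer $J\ge1$ and project the design onto its first two coordinates. Around $x_a$, consider the rectangles with half-widths $N^{-(j+1)/J}$ and $N^{-(J-j+1)/J}$, for $j=0,\dots,J$. The rectangles containing any given point have consecutive indices.

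Suppose every rectangle contains another design point. Then $\{0,\dots,J\}$ splits into $r$ consecutive runs, such that the rectangles of each run share a point and these $r$ points are distinct. A run $[j,j']$ contributes a factor at most $4N^{-(j'-j+2)/J}$ to the union bound. A given splitting therefore has probability at most $4^rN^{-(J+1+r)/J}$. Summing over splittings and over $a$ gives $O(N^{-2/J})$.

Thus w.h.p. each point has a rectangle containing no other. Place a unit bump on the rectangle of half that size, constant in the remaining inputs. Bumps with the same $j$ have disjoint supports. Every $z\in\mathbb R^N$ therefore has an interpolant with squared $\mathcal H$ norm at most $C_JN^{(1+2/J)(2m-1)}|z|^2$. The minimum squared norm is $z^\top K^{-1}z$ and $J$ is arbitrary, which proves the first bound.

By (1) and the min-max principle, the Mercer eigenvalues $\lambda_l$ of $k_{\mathbf 1}$ are $p$-summable for $\frac1{2m}<p\le1$. The Cauchy–Binet formula gives
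$$\mathbb E\det K=N!\sum_{l_1<\dots<l_N}\lambda_{l_1}\cdots\lambda_{l_N}\le N!\Big(\frac{(\sum_l\lambda_l^p)^N}{N!}\Big)^{1/p}\le\big(CN^{1-1/p}\big)^N.$$
Apply Markov's inequality and let $p\downarrow\frac1{2m}$. ∎

**Rounding the lengthscales.** Let $\vartheta_i$ be the least power of two that is at least $\max(\theta_i,1/N)$. There are $O(\log^PN)$ possible vectors $\vartheta$. By Markov's inequality and a union bound,
$$U_\vartheta\ge0\ \text{ and }\ \mathbb EU_\vartheta\le C\text{ for each fixed }\vartheta\quad\Longrightarrow\quad\max_\vartheta U_\vartheta\prec1.\tag{9}$$
This handles the dependence of $\theta$ on the data. Put $\bar n=\max(1,n)$, and note that $\bar n\asymp\max(1,N\prod_i\vartheta_i)$.

## C Consequences of Admissibility

**Lemma 4.** *If $\tau>0$ and the fit is admissible, then*
$$n\succ N^{\tau/m},\qquad\|\hat f-f\|^2\prec N^{-2\tau},\qquad V\|\hat f-b\|_{\mathcal H}^2+\|\hat f\|_{m,\theta}^2\prec N^{-2\tau}n^{2m}.$$
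*Moreover, $\hat\sigma^2\,\mathbb E_Z\|Z\|_{s,\theta}^2\prec N^{-2\tau}n^{2s}$ for $0\le s\le1$.*

*Proof.* **The reference likelihood.** Interpolate $y$ by $f_N$ plus the minimum norm interpolant of the residuals. Lemma 3 and (5) give $Q(\mathbf 1,0,0)\prec N^{2m-2\tau}$. Hence the fitted likelihood satisfies $\mathcal L\prec N^{1-2\tau}$.

**The determinant.** Let
$$r_a=\min\Big(1,\ \min_{a'\ne a}\max_i|x_{a,i}-x_{a',i}|/\vartheta_i\Big).$$
A bump with half-widths $r_a\theta_i$ separates $x_a$ from the other points. By (1), $(K^{-1})_{aa}\le Cr_a^{P(1-2m)}$.

For fixed $\vartheta$ we have $\Pr(r_a^P<v)\le C\bar nv$, and so $\mathbb Er_a^{-P/2}\le C\bar n^{1/2}$. Hadamard's inequality, the AM–GM inequality and (9) give
$$(\det K)^{-1/N}\le C\Big(\frac1N\sum_ar_a^{-P/2}\Big)^{4m-2}\prec\bar n^{2m-1}.$$
Put $\gamma=g+\bar n^{1-2m}$. Then $\det(K+gI)^{1/N}\succ\gamma$, so
$$\gamma Q\prec N^{1-2\tau}.\tag{10}$$

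**The lengthscales and mean.** Let $\tilde y=y-b\mathbf 1$. Since $f$ is nonconstant, w.h.p. $|\tilde y|^2\ge cN(1+b^2)$ for all $b$. Also $|\tilde y_a|\le(1+b^2)^{1/2}F(x_a)$, where $F=(1+f^2)^{1/2}$.

We have $0\le k_\theta\le k_\vartheta$, and Young's inequality gives
$$\mathbb E\sum_{a,a'}F(x_a)F(x_{a'})k_\vartheta(x_a-x_{a'})\le CN\bar n .$$
By (9), $\tilde y^\top(K+gI)\tilde y\prec(1+b^2)N(\bar n+g)$. Cauchy–Schwarz then gives $Q\succ(1+b^2)N/(\bar n+g)$. As $\gamma/(\bar n+g)\ge\bar n^{-2m}$, (10) yields
$$1+b^2\prec N^{-2\tau}\bar n^{2m}.\tag{11}$$
In particular $n=\bar n$ w.h.p., and $n\succ N^{\tau/m}$.

**The posterior mean.** We have $Q=\|\hat f-b\|_{\mathcal H}^2+g|\alpha|^2$. The two norm bounds follow from (1), (10) and (11).

The residual vector is $g\alpha$, so $\|\hat f-f\|_X^2\le gQ/N\prec N^{-2\tau}$. Apply Lemma 2 to $\hat f-f_N$ and use (2) and (5). This gives $\|\hat f-f\|^2\prec N^{-2\tau}$.

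**The posterior variance.** The RKHS of $Z$ has squared norm $\|h\|_{\mathcal H}^2+N\|h\|_X^2/g$. For $g=0$, it is the subspace of $\mathcal H$ vanishing on the design. On its unit ball, (1), (2) and Lemma 2 give
$$\|h\|^2+n^{-2m}\|h\|_{m,\theta}^2\prec\gamma/N.$$
The variance of $Z_{\mathbf l}$ is the supremum of $h_{\mathbf l}^2$ over this ball. So for $0<\eta\le1$, uniformly in $\mathbf l$,
$$\hat\sigma^2\,\mathbb E_ZZ_{\mathbf l}^2\prec\frac{N^{-1-2\tau}}{1+(\Lambda_{\mathbf l}/n)^{2m}}\le N^{-1-2\tau}(n/\Lambda_{\mathbf l})^{2s+1+\eta}.$$
Here we used (10) and $2s+1+\eta\le2m$. Multiply by $\Lambda_{\mathbf l}^{2s}$, sum using (2), and take $\eta$ small. ∎

## D The Lower Bound

**Lemma 5.** *Let $\tau>0$, let the fit be admissible, and fix $0<\delta<1$. Along any sequence of $N$ for which there are deterministic $I$ and $\mathbf t$ with*
$$\pi(\mathbf t)\le N^{\delta-1},\qquad\|\Delta_{\mathbf t}f\|^2\ge N^{-2\tau+\tau\delta},\tag{12}$$
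*every input $i$ satisfies*
$$\theta_i^2\|\partial_i\hat f\|^2\succ n^2N^{-2\tau-4m(2m+3)\delta}.$$

*Proof.* By Lemma 4, $n\to\infty$ in probability. So w.h.p. $\vartheta_j/2<\theta_j\le\vartheta_j$ for all $j$. Put $\eta=(2m+2)\delta$ and
$$w_j=\frac{\vartheta_j}{8\bar\theta}\quad(j\ne i),\qquad w_i=\frac{\vartheta_i}{8\bar\theta}\cdot\frac{N^{-\eta}}{N\prod_j\vartheta_j}.$$
The *needle* at $x_a$ is the box with these half-widths. Its volume is $cN^{-1-\eta}$.

Call $a$ *isolated* if the doubled box contains no other design point, and *crowded* otherwise. Needles of isolated points are disjoint. For fixed $\vartheta$, and given $x_a$, the probability of being crowded is at most $CN^{-\eta}$. Let
$$S=\sum_{a\text{ isolated}}\alpha_a^2 .$$
We show that $S$ bounds the derivative from below, and then that $S$ is large.

**Step 1: a needle detects its coefficient.** The operator $L=\prod_j(1-\theta_j^2\partial_j^2)^m$ satisfies $Lk_\theta=c_0V\delta_0$, where $\delta_0$ is the Dirac mass and $c_0>0$.

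For isolated $a$, choose smooth functions $\chi_{a,j}$ on $\mathbb R$ with these properties:

- $\chi_{a,j}(x_{a,j})=1$.
- On $[0,1]$, it vanishes at distance at least $w_j$ from $x_{a,j}$, and its $p$th derivative is $O(w_j^{-p})$.
- It is a multiple of $e^{x/\theta_j}$ on $(-\infty,0]$, and of $e^{-x/\theta_j}$ on $[1,\infty)$.

An ordinary bump works if $x_{a,j}$ is at least $w_j/4$ from both endpoints. Near $0$, use $e^{(x-x_{a,j})/\theta_j}$ with a cutoff on the right only. Near $1$, use the mirror image.

Set $\chi_a(x)=(x_i-x_{a,i})\prod_j\chi_{a,j}(x_j)$. Since $m\ge2$, the $j$th factor of $L$ annihilates $e^{\pm x/\theta_j}$ times any linear polynomial. Hence $L\chi_a$ is supported in the part of the needle inside $\mathcal X$. Also, $\partial_i\chi_a$ equals $1$ at $x_a$ and $0$ at the other design points. Integrating by parts on $\mathbb R^P$,
$$\int_{\mathcal X}\partial_i\hat f\;L\chi_a=-c_0V\alpha_a .$$
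Furthermore,
$$\|L\chi_a\|^2\le Cw_i^2(\theta_i/w_i)^{4m}N^{-1-\eta}\le C\theta_i^2n^{4m-2}N^{4m\eta-1}.$$
Apply Cauchy–Schwarz on each needle and sum. This gives
$$\theta_i^2\|\partial_i\hat f\|^2\ge cV^2n^{2-4m}N^{1-4m\eta}S.\tag{13}$$

**Step 2: a test function for the roughness of $f$.** Let $z=\Delta_{\mathbf t}f/\|\Delta_{\mathbf t}f\|$, extended by zero, and put
$$v(x)=\int z(x')\,(\Delta_{\mathbf t}k_\theta)(x'-x)\,dx'.$$
By (12) and Lemma 4, w.h.p.
$$\sum_a\alpha_av(x_a)=\int z\,\Delta_{\mathbf t}\hat f\ge\|\Delta_{\mathbf t}f\|-C\|\hat f-f\|\ge2N^{-\tau}.\tag{14}$$

Let $\ell_j=\min(t_j,\vartheta_j)$ for $j\in I$, and $\ell_j=\vartheta_j$ otherwise. Put $\omega=\prod_j(\ell_j/\vartheta_j)$. Then $\prod_j\ell_j\le CN^{\delta-1}$ and $\omega\le CN^\delta/n$. We claim that
$$|\partial^{\mathbf p}v|\le V\omega^{2m}\ell^{-\mathbf p}\,G\qquad\text{for }\mathbf p\in\{0,\dots,m\}^P,\tag{15}$$
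where $G$ depends on the data only through $\vartheta$, and $\|G\|\le C$.

It suffices to bound the $p$th derivative of the $j$th factor of $\Delta_{\mathbf t}k_\theta$ by $\vartheta_j(\ell_j/\vartheta_j)^{2m}\ell_j^{-p}W_j$, with $\int W_j\le C$. We may then take $G(x)=\int|z(x')|\prod_jW_j(x_j'-x_j)\,dx'$ and use Young's inequality.

Drop the index $j$. Away from zero, every derivative of $\kappa$ is $O(e^{-|x|/2})$, and $\kappa^{(2m-2)}$ is Lipschitz on $\mathbb R$.

- If $\ell=\vartheta$, take $W$ to be a sum of at most $2m+1$ translates of $C\vartheta^{-1}e^{-|x|/(2\vartheta)}$.
- If $\ell=t<\vartheta$, the derivative is at most $Ct^{2m-1-p}\vartheta^{1-2m}$ for $|x|\le2mt$. Elsewhere the stencil avoids zero, and it is at most $Ct^{2m}\vartheta^{-2m-p}e^{-|x|/(2\vartheta)}$. Take $W=Ct^{-1}\mathbb 1_{[|x|\le2mt]}+C\vartheta^{-1}e^{-|x|/(2\vartheta)}$.

This proves (15).

**Step 3: removing the crowded points.** Let $D$ be the union of the boxes of half-widths $2\ell_j$ around crowded points. Mollifying the indicator of the union of the boxes of half-widths $\ell_j$ gives a cutoff $0\le\zeta\le1$. It is supported in $D$, equals $1$ at crowded points, and satisfies $|\partial^{\mathbf p}\zeta|\le C\ell^{-\mathbf p}$.

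For fixed $\vartheta$ and $x$,
$$\Pr(x\in D)\le CN\Big(\prod_j\ell_j\Big)N^{-\eta}\le CN^{\delta-\eta}.$$
By (9), $\int_{D\cap\mathcal X}G^2\prec N^{\delta-\eta}$ and $\|G\|_X^2\prec1$. Leibniz's rule, (1) and (15) now give
$$\|\zeta v\|_{\mathcal H}^2\le CV^{-1}\omega^{-2m}\,(V\omega^{2m})^2\int_{D\cap\mathcal X}G^2\prec V\omega^{2m}N^{\delta-\eta}.$$
By the reproducing property and Lemma 4,
$$\Big|\sum_a\alpha_a(\zeta v)(x_a)\Big|^2\le\|\hat f-b\|_{\mathcal H}^2\|\zeta v\|_{\mathcal H}^2\prec N^{-2\tau}(n\omega)^{2m}N^{\delta-\eta}\prec N^{-2\tau-\delta}.$$
Subtract this sum from (14). Only isolated points remain, so w.h.p.
$$N^{-\tau}\le\sum_a\alpha_a\big((1-\zeta)v\big)(x_a)\le S^{1/2}\,V\omega^{2m}N^{1/2}\|G\|_X .$$
Thus $S\succ V^{-2}n^{4m}N^{-1-2\tau-4m\delta}$. Inserting this in (13) proves the lemma. ∎

For an oblique jump function, or for $\psi_q$ with $q<R$, take $I=\{1,\dots,R\}$ and all steps equal to $N^{(\delta-1)/R}$. By (8), condition (12) holds for all large $N$. Since $\delta$ is arbitrary, every admissible fit to these functions satisfies
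$$\theta_i^2\hat{\mathbf C}_{ii}\ge\theta_i^2\|\partial_i\hat f\|^2\succ n^2N^{-2\tau}\qquad(i=1,\dots,P).\tag{16}$$

## E Proofs of the Main Results

**Proof of Theorem 1.** Here $n\asymp N$ and $\|\cdot\|_{s,\theta}\asymp\|\cdot\|_{s,\mathbf 1}$. Lemma 4, (3) and (5) give, for $0\le s\le1$,
$$\|\hat f-f_N\|_{s,\mathbf 1}^2+\hat\sigma^2\,\mathbb E_Z\|Z\|_{s,\mathbf 1}^2\prec N^{2s-2\tau}.\tag{17}$$
If $\tau>1$, take $s=1$. Since $f_N\to f$ in $H^1_{\rm mix}$, part (i) follows.

Now let $0<\tau<1$. Combine (17) and (5) with (4), at $s=1$ and at $s=(1+\eta)/2$ for arbitrarily small $\eta$. This gives both upper bounds. For the named examples, the lower bound is (16).

For general $f$, fix $\delta\in(0,1)$ and put $\eta=\tau\delta/4$. Since $f\notin H^{\tau+\eta}_{\rm mix}$, (6) supplies steps with $\pi(\mathbf t)\to0$ and $\|\Delta_{\mathbf t}f\|^2\ge\pi(\mathbf t)^{2\tau+3\eta}$. Otherwise all the integrals in (6) would converge.

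The sample sizes $N=\lfloor\pi(\mathbf t)^{-1/(1-\delta)}\rfloor$ eventually satisfy (12). Taking $\delta$ small in Lemma 5, we can therefore find, for each integer $l\ge 1$, a sample size $N_l>N_{l-1}$ with
$$\Pr\Big(\min_i\hat{\mathbf C}_{ii}\ge N_l^{2-2\tau-1/l}\Big)\ge1-1/l .$$
This is the required sequence. ∎

**Proof of Theorem 2.** Put $t=N^{-1/R}=N^{-2\tau}$. We first show that
$$\prod_{i\in I}(\theta_i/t)\prec n\qquad\text{for every nonempty }I\subset\{1,\dots,R\}.\tag{18}$$
Take steps $tN^\delta$ in the inputs $I$, with $\delta$ small. By (8) and $\|\hat f-f\|^2\prec t$, w.h.p. $\|\Delta_{\mathbf t}\hat f\|^2\ge t$. On the other hand, bounding differences by $m$th derivatives and using Lemma 4,
$$\|\Delta_{\mathbf t}\hat f\|^2\le C\prod_{i\in I}(tN^\delta/\theta_i)^{2m}\,\|\hat f\|_{m,\theta}^2\prec tn^{2m}\prod_{i\in I}(tN^\delta/\theta_i)^{2m}.$$
As $\delta$ is arbitrary, (18) follows.

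Taking $I=\{1,\dots,R\}$ gives $\min_i\theta_i\prec tn^{1/R}$. Then (16) implies
$$\operatorname{tr}\hat{\mathbf C}\succ t^{-1}n^{2-2/R}.\tag{19}$$

Let $\bar f$ be a mollification of $f$ at scale $t$ in its $R$ inputs. By (7), $\|\bar f-f\|^2\le Ct$ and $\|\partial^{\mathbf p}\bar f\|^2\le Ct^{1-2\sum_ip_i}$ for $\mathbf p\ne0$. Lemma 4 gives $1\prec tn^{2m}$, so by (1) and (18),
$$\|\bar f\|_{m,\theta}^2\le C+Ct\sum_{I\ne\emptyset}\prod_{i\in I}(\theta_i/t)^{2m}\prec tn^{2m}.$$

Put $e=\hat f-\bar f$. Lemma 4 and (3) give
$$\|e\|_{s,\theta}^2+\hat\sigma^2\,\mathbb E_Z\|Z\|_{s,\theta}^2\prec tn^{2s}\qquad(0\le s\le1).$$
Apply (4) with $\eta$ arbitrarily small, noting that $n/V=N$, and then (16). For $i\ne j$,
$$|\mathbf C(e)_{ij}|+\hat\sigma^2|\mathbb E_Z\mathbf C(Z)_{ij}|\prec\frac{tn}{\theta_i\theta_j}\prec\frac{\operatorname{tr}\hat{\mathbf C}}n .$$
Finally, $\|\nabla\bar f\|^2\le C/t$ and (19) give
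$$|\mathbf C(\hat f)_{ij}-\mathbf C(e)_{ij}|\le2\|\nabla\hat f\|\,\|\nabla\bar f\|+\|\nabla\bar f\|^2\prec n^{-(1-1/R)}\operatorname{tr}\hat{\mathbf C}.$$
Lemma 4 gives $n\succ N^{1/(2mR)}$, so $n^{1-1/R}\succ N^\rho$. Both assertions follow. ∎

**Proof of Corollary 1.** Let $E$ be the off-diagonal part of $\hat{\mathbf C}$. By Theorem 2, $\|E\|_F=o_p(\operatorname{tr}\hat{\mathbf C})$. This property is unchanged by scalar normalization, so any finite limit is diagonal.

By Theorem 2 of Yu, Wang and Samworth (2015), the principal angles $\Theta$ between leading $d$-dimensional eigenspaces of $\hat{\mathbf C}$ and $\hat{\mathbf C}-E$ satisfy
$$\|\sin\Theta\|_F\le\frac{2\|E\|_F}{\hat\lambda_d-\hat\lambda_{d+1}}.$$
The second matrix is diagonal, so its eigenspace can be taken to be spanned by coordinate axes. ∎

**Proof of Theorem 3.** For small $r$, all the relevant balls lie in $\mathcal X$. Jensen's inequality gives $\|\beta_rh\|_{L^2(\mu)}\le C\|h\|/r$. Since $\mathbb Ez=0$, we may replace $f(x+z)$ by $f(x+z)-f(x)$ in $\beta_rf$. Then (7) gives $\|\beta_rf\|_{L^2(\mu)}\le Cr^{-1/2}$. Therefore
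$$r\,\big\|\mathbf B^r_{\hat f,\mu}-\mathbf B^r_{f,\mu}\big\|_F\le C\big(r^{-1/2}\|\hat f-f\|+r^{-1}\|\hat f-f\|^2\big).$$
By Lemmas 1 and 4, $\|\hat f-f\|^2\prec N^{-1/P}$, so the right side tends to zero in probability. ∎
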